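# What Does It Take to Exploit Small Variance in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable contextual bandits with $A$ actions and adversarial contexts. Minimax regret reduces in polynomial time to online square-loss regression. Jia, Qian, Rakhlin and Wei (2024) showed that regret can instead scale with the total variance $\Lambda$ when the eluder dimension is small, but their algorithms search the function class. We identify the computational primitive that such bounds require. It is a *certifier*: a procedure that learns from nearly exact labels and either narrows an interval correctly or abstains.

- **Sufficiency.** Any square-loss oracle with regret $L$ and any certifier of dimension $D$ give, in polynomial time, regret $\tilde O(\sqrt{AL\Lambda}+DL)$ with revealed variances and $\tilde O(D\sqrt{L\Lambda}+DL)$ with hidden ones. Neither subroutine has to be variance-aware.
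- **Necessity.** For classes that include known-value arms and mirror arms, any efficient learner with small regret at total variance one yields an efficient certifier. So does any efficient learner with gap-dependent logarithmic regret. Given the oracle, variance-dependent and gap-dependent regret are therefore computationally equivalent.
- **Separations.** If one-way functions exist, there is a class with efficient regression and polynomial eluder dimension on which every efficient learner suffers regret $\Omega(\sqrt{AT})$ without any noise. Unconditionally, hiding the variances costs every black-box reduction a factor of nearly $\sqrt D$, even against a weak adversary.

## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks an action and observes only that action's reward. When the mean reward lies in a known class $\mathcal F$, the worst case is understood both statistically and computationally. SquareCB (Foster and Rakhlin, 2020) turns any online regression algorithm with regret $L$ into a bandit algorithm with regret $O(\sqrt{ALT})$. FastCB (Foster and Krishnamurthy, 2021) gives a similar reduction for small-loss bounds.

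Bounds that replace $T$ by the total variance $\Lambda$ have resisted this treatment. Jia et al. (2024) showed that they must involve the eluder dimension $d_{\rm elu}$. They obtained regret $\tilde O(\sqrt{A\Lambda\log|\mathcal F|}+d_{\rm elu}\log|\mathcal F|)$ with revealed variances, and $\tilde O(d_{\rm elu}\sqrt{\Lambda\log|\mathcal F|}+d_{\rm elu}\log|\mathcal F|)$ with hidden ones. Both algorithms optimize over confidence sets, and the first also runs a purpose-built aggregation rule over $\mathcal F$. One might hope that a variant of SquareCB attains such rates whenever regression is tractable and $d_{\rm elu}$ is small.

In this paper we show that this hope fails, and we determine what else is needed. Jia et al. interpret their bound as a cost of local estimation plus a cost of global search. We turn this interpretation into a theorem about computation. An ordinary regression oracle can do the local estimation at every noise level. Global search is a separate, essentially noiseless problem. It can be intractable when regression is easy, and every learner that adapts to hidden variances or to gaps implicitly solves it.

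The main tool extracts more precision from a regression oracle than its guarantee appears to offer. We show the oracle a random walk of artificial labels whose endpoint encodes one real observation.

## 2 Preliminaries

Let $\mathcal Z$ be a set of arms, $\mathcal F\subset[0,1]^{\mathcal Z}$ and $f^\star\in\mathcal F$. In round $t\le T$, an adaptive adversary presents arms $z_{t,1},\dots,z_{t,A}$. For each arm it fixes a reward distribution on $[-1,2]$ with mean $f^\star(z_{t,a})$ and variance $\sigma_t^2(a)$. The learner picks $a_t$ and observes $r_t$. The usual formulation is the case $\mathcal Z=\mathcal X\times\mathcal A$. Define
$$R_T=\sum_t\Big(\max_a f^\star(z_{t,a})-f^\star(z_{t,a_t})\Big),\qquad \Lambda_\circ=\sum_t\sigma_t^2(a_t),\qquad \Lambda_\infty=\sum_t\max_a\sigma_t^2(a).$$

Bounds in $\Lambda_\circ$ correspond to the strong adversary of Jia et al., and bounds in $\Lambda_\infty$ to the weak one. Variances are hidden unless we say otherwise. They are *revealed* if the learner is told some $\sigma_t\ge\max_a\sigma_t(a)$ before acting, and then $\Lambda=\sum_t\sigma_t^2$. An instance has *gap* $\Gamma\in(0,1]$ if every suboptimal action loses at least $\Gamma$.

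**Definition 2.1 (Regression oracle).** A regression oracle is a deterministic online algorithm with predictions $\hat y_i\in[-1,2]$. On every sequence of at most $N$ examples $(z_i,y_i)\in\mathcal Z\times[-1,2]$, it satisfies
$$\sum_i(\hat y_i-y_i)^2-\sum_i(f(z_i)-y_i)^2\le R_{\rm sq}(N)\quad\text{for all }f\in\mathcal F.$$

This is the SquareCB oracle, except that labels may leave the range of $\mathcal F$ by a constant. We may run several copies and replay histories.

**Definition 2.2 (Certifier).** A certifier at width $w$ keeps a list, initially empty. A query is a pair $(z,I)$, where $I\subset[0,1]$ is an interval of length $w$. The certifier deletes the top quarter of $I$, deletes the bottom quarter, or abstains. The user may attach a label $y$ to any query on which it has abstained since the list last changed. This adds $(z,I,y)$ to the list.

The certifier has *dimension* $D$ if it comes with $\kappa\ge1$ and an integer $n_0$, with $\kappa n_0\le D$, such that the following holds for every $f\in\mathcal F$. As long as all queries satisfy $f(z)\in I$ and the list satisfies
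$$\textstyle\sum_j(y_j-f(z_j))^2\le w^2/\kappa,\tag{1}$$
the remaining interval always contains $f(z)$, and the list has fewer than $n_0$ entries. A randomized certifier may fail with probability $\delta$ over $Q$ adaptive queries, at a time cost polynomial in $\log(Q/\delta)$.

This is a weak form of "knows what it knows" (KWIK) learning (Li et al., 2008). It never has to average out noise.

Recall that $d_{\rm elu}(\alpha)$ is the greatest length of a sequence $(z_i,f_i,f_i')$ such that, for some $\alpha_0\ge\alpha$ and all $i$,
$$\textstyle\sum_{j<i}(f_i-f_i')^2(z_j)\le\alpha_0^2<(f_i-f_i')^2(z_i)$$
(Russo and Van Roy, 2013).

**Proposition 2.1.** Every class has a certifier of dimension $400(d_{\rm elu}(w/4)+1)$ that makes $O(1)$ offline least-squares calls per query.

**Proof.** Let $\kappa=400$ and $\tau=w/20$. Put a grid of spacing at most $\tau$ on each end quarter. Delete a quarter if
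$$\textstyle\min_f\big[\sum_j(f(z_j)-y_j)^2+(f(z)-y)^2\big]>2\tau^2$$
for all its grid points $y$. This is correct under (1). If neither quarter is deleted, two functions are within $2\sqrt2\tau<w/4$ in Euclidean distance on the list, yet differ by at least $w/2-2\sqrt2\tau>w/4$ at $z$. So the list is an eluder sequence at scale $w/4$. ∎

Thus $D$ is an algorithmic counterpart of the eluder dimension.

**Definition 2.3 (Closed class).** $\mathcal F$ is *closed* if two conditions hold. For each $p\in[0,1]$, some arm has $f=p$ for all $f$. Each arm $z$ has a mirror $\bar z$ with $f(\bar z)=1-f(z)$ for all $f$.

Adding these arms to a class changes none of $R_{\rm sq}$, $d_{\rm elu}$ and $D$. Our upper bounds do not need closedness.

Write $\bar T=AT$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log\bar T$. In upper bounds, $L=R_{\rm sq}(C\bar T^4)+\log(\bar T/\delta)$, and $D$ bounds the dimension at all widths $w\ge1/\bar T$. Real arithmetic has unit cost.

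## 3 Results Overview

### 3.1 The equivalence

Consider classes $\mathcal F_n$ indexed by a size parameter $n$. A learner is *efficient* if it runs in time $\mathrm{poly}(n,A,T)$. Let $P$ stand for any factor $\mathrm{poly}(n,\log\bar T)$.

**Theorem 3.1 (Main theorem).** Suppose the classes are closed and have a polynomial-time regression oracle with $R_{\rm sq}(N)\le\mathrm{poly}(n,\log N)$. The following are equivalent.

1. For $A=2$, an efficient learner has $\mathbb ER_T\le P$ whenever $\Lambda_\infty\le1$.
2. For all $A$, an efficient learner has $\mathbb ER_T\le P\,\mathbb E\sqrt{1+\Lambda_\circ}$.
3. For all $A$, an efficient learner has $\mathbb ER_T\le P/\Gamma$ on instances with gap $\Gamma$.
4. There is a certifier of dimension $\mathrm{poly}(n,\log(2/w))$ running in time $\mathrm{poly}(n,1/w)$.

Each implies that regret $\tilde O(\sqrt{AL\Lambda})+P$ is efficiently attainable with revealed variances. If one-way functions exist, all four can fail even though $d_{\rm elu}(0)\le\mathrm{poly}(n)$.

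**Proof.** Statement 2 implies statement 1. Statements 1 and 3 each imply statement 4 by Theorem 4.2, applied with a horizon $\mathrm{poly}(n,1/w)$. Statement 4 implies statements 2 and 3 by Theorem 6.2, and the revealed-variance bound by Theorem 5.1. In these we take $\delta=1/T$ and abort any computation that exceeds $T$ times the bound on its expected duration. The last claim is Theorem 4.1. ∎

### 3.2 Rates

| Access to $\mathcal F$ | Variances | Upper bound | Lower bound |
|---|---|---|---|
| Oracle | Any, even zero | $\sqrt{ALT}$ (SquareCB) | $\sqrt{AT}$ for efficient learners, with small $d_{\rm elu}$ (Theorem 4.1) |
| Oracle and certifier | Revealed | $\sqrt{AL\Lambda}+DL$ (Theorem 5.1) | $\sqrt{A\Lambda}+D$ for $A\lesssim D\lesssim\sqrt{AT}$ (Jia et al.) |
| Oracle and certifier | Hidden | $\min\{D\sqrt{L\Lambda_\circ}+DL,\ DL/\Gamma\}$ (Theorem 6.2) | $\sqrt{DL\Lambda_\infty}$ for black-box learners (Theorem 6.1) |

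Logarithmic factors are omitted.

### 3.3 Comparison with Jia et al. (2024)

For a finite class, exponential weights and Proposition 2.1 recover the two rates quoted in the introduction. We do not improve those rates. We obtain them by a polynomial-time reduction, with $\log|\mathcal F|$ replaced by the regret of an arbitrary oracle, and we prove a converse.

The results also bear on two of their questions. They ask for a unified treatment of variance-dependent and gap-dependent regret. One algorithm attains both (Theorem 6.2), and either guarantee can be converted into the other (Theorem 3.1). They also ask whether the leading term $\sqrt{A\Lambda}$ survives when variances are hidden. For black-box reductions to our two primitives, it does not (Theorem 6.1). Other related work is discussed in Appendix A.

## 4 Regression Alone Is Not Enough

### 4.1 Lower bound

**Theorem 4.1.** Assume there are one-way functions secure against polynomial-size circuits. Then there are closed classes $\mathcal F_n$, each described by a public string of length $\mathrm{poly}(n)$, with these properties.

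1. $\log|\mathcal F_n|$ and $d_{\rm elu}(0)$ are $\mathrm{poly}(n)$.
2. A polynomial-time regression oracle has $R_{\rm sq}(N)\le\mathrm{poly}(n)\log(2N)$.
3. For every efficient learner, all $2\le A(n)\le T(n)\le\mathrm{poly}(n)$ and all large $n$, some noiseless instance forces $\mathbb ER_T\ge\sqrt{AT}/32$.

The construction starts from the instance of Jia et al. in which one good arm is hidden among many. We make the rewards leak a cryptographic commitment to the good arm's location. The commitment determines the location, which collapses the eluder dimension, but an efficient learner cannot open it. The proof is in Appendix C.1.

### 4.2 Every adaptive learner contains a certifier

**Theorem 4.2.** Let $\mathcal F$ be closed and $B\ge1$. Suppose a learner for two actions and horizon $T$ has one of the following guarantees.

- **(G)** $\mathbb ER_T\le B/\Gamma$ on instances with gap $\Gamma$.
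- **(S)** $\mathbb ER_T\le\sqrt{BV}+B$ whenever $\Lambda_\circ\le V$ almost surely.
- **(W)** $\mathbb ER_T\le B$ whenever $\Lambda_\infty\le1$ almost surely.

The learner may be told $\Gamma$ or $V$. Then for every $w$ with $T\ge CB^3/w^2$, there is a randomized certifier at width $w$ that runs the learner polynomially many times per query. Its dimension is $O(B)$ under (G) or (S), and $O(B^6)$ under (W).

The certifier simulates the learner on offers of the queried arm against a known value. If the learner gives up on the arm, the arm cannot be much better than that value. If the learner keeps trying it, the label lets us charge the learner for doing so, and this cannot happen often. The proof is in Appendix C.2.

## 5 Reduction with Variance Revealing

### 5.1 Refining the precision of a regression oracle

An oracle with regret $L$ may err by about $\sqrt{L/T}$ in every round, even without noise. Repeating an example does not help, because the first copy reveals the label. We therefore disguise the label.

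Fix the oracle's history, an arm $z$ and a centre $c\in[0,1]$. A *block* is a sequence of examples $(z,c+\zeta_i)$, $i\le m$, with $|\zeta_i|\le1$. Let $c+u_i$ be the oracle's predictions on it. Put $\Sigma=\sum_i\zeta_i$ and $\Pi=\sum_i(u_i^2-2u_i\zeta_i)$. Appending the block raises the oracle's regret against $f$ by exactly
$$\Pi+2\Sigma\Delta-m\Delta^2,\qquad \Delta=f(z)-c.\tag{2}$$
Note that $\Pi$ does not involve $f$, so the learner can compute it.

**Lemma 5.1 (Quotes).** Let $I\subset[0,1]$ have length $w$, and let $1\le G\le4\bar T$. For either choice below, one can compute in expected time $\mathrm{poly}(\bar T)$ a price $c\in I$ with the following property. For every allowed order $g$, one can append a possibly empty block of length $O(\bar T^2\log\bar T)$ that raises the regret against every $f$ with $f(z)\in I$ by at least the stated amount.

- **(a)** Orders $g\in[-G,G]$: $\quad 2g\Delta-\Delta^2-w^2g^2-2/T$.
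- **(b)** Orders $g\in\{-G,G\}$: $\quad 2g\Delta-9\ell g^2\Delta^2-2/T$, where $\ell=\lceil C\log\bar T\rceil$.

**Proof.** *Finding one block.* Fix a centre $c\in I$ and $a,b\in(0,G]$. Put $\omega=w$ for (a) and $\omega=0$ for (b).

Run a walk from $0$ that moves from $x$ to $\max\{x-1,-a\}$ or to $\min\{x+1,b\}$, with probabilities that give the step mean zero. Stop it on reaching $\{-a,b\}$ or after $M=\ell\lceil4+(a+b)^2\rceil$ steps. Its steps define a block, which we show to a scratch copy of the oracle.

All steps except possibly the last have size one. Hence $\mathbb E(m-1)\le\mathbb E\sum_i\zeta_i^2=\mathbb E\Sigma^2$. Each $u_i$ is determined before $\zeta_i$, so $\mathbb E\Pi\ge0$. Therefore
$$U=\Pi+\omega^2(\Sigma^2-m+1)$$
has $\mathbb EU\ge0$. Since $U\le9M$, it follows that $\Pr(U\ge-1/T)\ge1/(10MT)$.

From any interior point, the same step count bounds the expected exit time by $1+(a+b)^2/4$. By Markov's inequality, applied $\ell$ times, the walk fails to exit with probability at most $4^{-\ell}\le1/(20MT)$. So at most $20MT$ trials in expectation produce a block with $\Sigma\in\{-a,b\}$ and $U\ge-1/T$.

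In case (a), use $\Delta^2\le w^2$ in (2). The block raises the regret by at least $2\Sigma\Delta-\Delta^2-w^2\Sigma^2-1/T$. In case (b), take $a=b=G$, so that $m\le9\ell G^2$. The block raises the regret by at least $2\Sigma\Delta-9\ell\Sigma^2\Delta^2-1/T$.

*Colouring the centres.* These bounds are $\mathrm{poly}(\bar T)$-Lipschitz in $(\Sigma,c)$. At a further cost of $1/T$, we may restrict orders and centres to grids of polynomial size. The grid of centres includes the endpoints of $I$.

At each grid centre, let $-a$ and $b$ be a negative and a positive grid order that do not yet have a block. The search above supplies a block for one of them. Repeat until all orders of one sign have blocks, and colour the centre with that sign.

*Choosing the price.* If two adjacent centres have different colours, quote either one, and serve each order from the centre with its sign. If all centres are positive, quote $c=\min I$. Positive orders then have blocks. For $g\le0$ we have $g\Delta\le0$, so the empty block suffices. If all centres are negative, quote $\max I$ and argue symmetrically. ∎

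The increments over all rounds sum to at most the oracle's regret, although the orders may be as large as $\bar T$. This is the source of the added precision.

**Lemma 5.2 (Denoising with known variance).** In each round, suppose we are given $v_t\ge1/\bar T$ and a set of arms. Each arm has variance at most $v_t$ and a known interval of length at most $v_t$ that contains its mean. There is an efficient procedure that outputs a price $c_t(a)$ in each interval and then observes the reward of an arm drawn from any distribution $p_t$. With probability $1-\delta/\bar T^2$,
$$\sum_t\frac{\mathbb E_{a\sim p_t}(f^\star(z_{t,a})-c_t(a))^2}{v_t}\le L':=CL\log^4\bar T.$$

The proof is in Appendix D.1.

### 5.2 Confidence intervals by voting

Let $w_i=(3/4)^i$, and let $J$ be the least index with $w_J\le1/\bar T$. Each level $i<J$ has two components.

- A **denoiser** receives an arm and an interval of length $w_i$, outputs a price, and then sees the reward. It publishes a nondecreasing bound $\mathcal E_i$ on the total squared error of its prices.
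- A **committee** consists of $2k_i+1$ copies of the certifier at width $w_i$, where $k_i=\lfloor\kappa\mathcal E_i/w_i^2\rfloor$. Fresh copies join when $k_i$ grows. A copy whose list reaches $n_0$ entries votes "top" from then on.

To compute the interval of an arm, start with $[0,1]$ at level $0$. If some committee member abstains, stop. Otherwise delete the quarter chosen by the majority and move to the next level. Stop in any case at level $J$.

To *update* on an arm that stopped at level $i<J$, obtain its price from that level's denoiser and pass the reward to the denoiser. Then give the price, as a label, to one member that abstained.

**Lemma 5.3.** Suppose the denoisers and certifiers meet their guarantees for as long as their input intervals are correct. Then every computed interval contains the arm's mean, and level $i$ is updated at most $D(1+2\mathcal E_i/w_i^2)$ times.

**Proof.** Use induction over the queries. Each price goes to one member, so at most $k_i$ members violate (1). Any majority therefore includes a member that satisfies (1), and its deletion is correct. Each member accepts at most $n_0$ labels, which allows at most $(2k_i+1)n_0$ updates. ∎

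### 5.3 Algorithm and analysis

**Algorithm 1.** Level $i$ uses Lemma 5.2 as its denoiser, with $v=w_i$ and $\mathcal E_i=w_iL'$. In round $t$, set $v_t=\sigma_t^2+1/\bar T$ and proceed as follows.

1. Compute every arm's interval. Keep the arms whose upper endpoint is at least every lower endpoint.
2. If some kept interval is longer than $v_t$, play the kept arm with the longest interval and update its level.
3. Otherwise obtain prices for the kept arms from one further copy of Lemma 5.2. Sample an arm by inverse gap weighting (Lemma B.2) with parameter $\theta_t/v_t$, where $\theta_t=(A\sum_{s\le t}v_s/L')^{1/2}$. Pass the reward to that copy.

The division into steps 2 and 3 follows VarCB of Jia et al.

**Theorem 5.1.** Algorithm 1 uses $\mathrm{poly}(A,T,D,L)$ operations and subroutine calls in expectation. With probability $1-\delta$,
$$R_T=\tilde O\big(\sqrt{AL\Lambda}+DL\big).$$

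The proof is in Appendix D.2. Combined with Theorem 4.2, it converts a learner with regret $B/\Gamma$ into one with regret $\tilde O(\sqrt{AL\Lambda}+BL)$.

## 6 Reduction with Hidden Variance

**Regret lower bound.** A *black-box learner* has unlimited computation and knows $\mathcal Z$ and all numerical parameters. Apart from rewards, it learns about $\mathcal F$ only through at most $Q$ calls to the oracle and the certifier, each on a history or list of length at most $Q$. Algorithm 1 has this form. Such learners cannot keep $D$ out of the leading term when variances are hidden.

**Theorem 6.1.** Let $L\ge C\log^2Q$, $D\ge C\log Q$ and $Q\ge T\ge D^2L$. For every black-box learner there are a closed class, an oracle of regret at most $L$, a certifier of dimension $D$, and a two-action instance with $\Lambda_\infty\le V:=CT\log Q/D$, such that
$$\mathbb ER_T=\Omega\big(\sqrt{DLV}/\log Q\big).$$

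In this instance the noise is concentrated on a few arms whose means are unusually far from $1/2$, in unknown directions. Revealed variances would identify those arms, but regression cannot. The proof is in Appendix E.1.

**Regret upper bound.** Part (a) of Lemma 5.1 gives a denoiser that needs no variance information.

**Lemma 6.1 (Denoising with hidden variance).** For each $w\in[1/\bar T,1]$ there is an efficient denoiser with the following guarantee. With probability $1-\delta/\bar T^2$, at all times,
$$\textstyle\sum_t(f^\star(z_t)-c_t)^2\le\mathcal E\le C\min\{L,\ w\sqrt{LV}+wL\},$$
where $V$ is the total variance of the rewards it has seen.

**Algorithm 2.** Use Lemma 6.1 at every level. In each round, play the arm with the largest upper endpoint. Update its level unless that level is $J$.

**Theorem 6.2.** Algorithm 2 uses $\mathrm{poly}(A,T,D,L)$ operations and subroutine calls in expectation. It knows neither the variances nor the gap. With probability $1-\delta$,
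$$R_T=\tilde O\big(D\sqrt{L\Lambda_\circ}+DL\big),$$
and also $R_T=O(DL/\Gamma)$ if the instance has gap $\Gamma$.

Both proofs are in Appendix E.2.

## 7 Open Questions

**The exact price of hidden variances.** Theorems 6.1 and 6.2 differ by a factor of $\sqrt D$. Theorem 6.1 also says nothing about learners that can inspect $\mathcal F$ or call an offline oracle.

**Natural hard classes.** The class in Theorem 4.1 is artificial. By Theorem 4.2, for a natural closed class it would suffice to rule out efficient certifiers.

**Nonparametric oracles.** We run the oracle for $\mathrm{poly}(\bar T)$ steps. This is harmless when $R_{\rm sq}(N)$ is polylogarithmic in $N$, but costly when it is a power of $N$.

## Appendix A: Related Work

**Variance-dependent and gap-dependent regret.** Zhao et al. (2023) give an efficient variance-adaptive algorithm for linear classes. General classes are treated by Pacchiano (2024), by Wang et al. (2024) with distributional models, and by Ye et al. (2025) with heavy tails. Foster et al. (2020) study gap-dependent regret through disagreement.

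Proposition 36 of *Efficient First-Order Contextual Bandits with Large Action Spaces* (2026) rules out one route to second-order regret, based on per-round decision-estimation bounds, and leaves other analyses open. Theorem 4.1 applies to every efficient learner.

**KWIK learning and hardness.** Abernethy et al. (2013) reduce bandits with large action spaces to KWIK learning. Joseph et al. (2016) convert fair bandit algorithms to and from KWIK learners, which is the closest precedent for Theorem 4.2. Our converse assumes only a regret bound. The hidden-good-arm tradeoff goes back to apple tasting (Helmbold et al., 2000). Golowich et al. (2024) cryptographically separate multi-step exploration from regression.

**Techniques.** Using online predictions as labels comes from online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012). Computing widths by least squares appears in Foster et al. (2018). Partitioning data and voting is a standard defence against corrupted labels (Levine and Feizi, 2021). Lemma 5.1 draws on Skorokhod embedding and on the sign-change argument of defensive forecasting (Vovk et al., 2005).

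## Appendix B: Technical Tools

**Lemma B.1 (Ville's inequality).** Suppose $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-W_t}$, where $W_t$ is determined by the past. With probability $1-\delta$, at all times, $\sum W_t\le\sum X_t+\log(1/\delta)$. In particular, for bounded $Z_t\ge0$, each of $\sum Z_t$ and $\sum\mathbb E[Z_t\mid\text{past}]$ is at most twice the other plus $O(\log(2/\delta))$.

**Lemma B.2 (Foster and Rakhlin, 2020, Lemma 3).** Let $c,\mu\in[0,1]^{A'}$, $\gamma>0$ and $b\in\arg\max c$. Put $p(a)=1/(A'+\gamma(c(b)-c(a)))$ for $a\ne b$, and give the remaining mass to $b$. Then
$$\mathbb E_{a\sim p}[\max\mu-\mu(a)]\le2A'/\gamma+(\gamma/4)\,\mathbb E_{a\sim p}(\mu(a)-c(a))^2.$$

**Lemma B.3 (Plain regression).** Feed the oracle the actual rewards, and let $\Delta_t=f^\star(z_t)-\hat y_t$. With probability $1-\delta/\bar T^C$, both $\sum\Delta_t^2$ and the sum of its conditional expectations over the choice of arm are $O(L)$. Projecting predictions onto correct intervals preserves these bounds.

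**Proof.** The regret increment is $X=\Delta^2+2\Delta(r-f^\star(z))$. Given the arm, Hoeffding's lemma yields $\mathbb Ee^{-X/9}\le e^{-\Delta^2/18}\le1-\Delta^2/36$. Apply Lemma B.1, with or without conditioning on the arm. ∎

Below, each subroutine's analysis is stopped at its first incorrect input interval. Lemma 5.3 shows that, on the good event, there is none. The certifiers' failure probabilities are chosen small enough for a union bound.

## Appendix C: Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

By Håstad et al. (1999) and Naor (1991), the assumption gives polynomial-size circuits that commit to $z\in\{0,1\}^n$ by a random string $u\in\{0,1\}^s$, where $s=\mathrm{poly}(n)$. Each valid $u$ determines its message $z_u$. Commitments to any two messages are indistinguishable by polynomial-size circuits. The receiver's message in Naor's scheme is fixed as part of the public string.

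**The class.** Take a prime $q\in(4ns,8ns]$. Let $P_u$ be the polynomial over $\mathbb F_q$ whose $s$ coefficients are the bits of $u$. Give each $z\in\{0,1\}^n$ a feature array $\psi_z\in\{0,1\}^{q\times q}$, chosen below. For valid $u$, set
$$g_u(z)=\sum_{i\in\mathbb F_q}\psi_z(i,P_u(i)),\qquad f_u(z)=\frac{g_u(z)}{4q}+\frac34\mathbf 1\{z=z_u\}.$$
Let $\mathcal F_n$ be the closure of $\{f_u\}$. With $k=4s+1$, we require:

> (∗) There is no forest with $2n$ edges on the valid commitments, together with $k$ distinct points, such that $g_u=g_{u'}$ at all these points for every edge $uu'$.

Choose the arrays $\psi_z$ uniformly and $k$-wise independently, as the values of a random polynomial of degree less than $k$ over $\mathbb F_{2^{q^2}}$. This polynomial is part of the public string.

Fix a forest. It has at most $4n$ vertices, and distinct polynomials $P_u$ agree at fewer than $s$ points. So each vertex uses a coordinate $(i,P_u(i))$ that no other vertex uses. Condition on all the other coordinates, and reveal these private bits from the roots outward. Each edge equality then has conditional probability at most $1/2$ at each point. A union bound shows that (∗) fails with probability at most $2^{4ns}2^{nk}2^{-2nk}=2^{-n}$. Fix a choice satisfying (∗).

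**Eluder dimension.** Take an eluder sequence. Its scale is less than $1$, and nonzero differences of function values are at least $1/(4q)$. Each pair therefore disagrees on at most $16q^2$ earlier points. Greedy colouring gives a subsequence, containing at least a $1/(16q^2+1)$ fraction of the indices, in which each pair $(f_{u_i},f_{u_i'})$ agrees at all earlier points and disagrees at $z_i$. These points are distinct.

Equality of $f$-values implies equality of $g$-values. If $g_{u_i}(z_i)\ne g_{u_i'}(z_i)$, then $\psi_{z_i}$ is linearly independent of the earlier arrays. This happens at most $q^2$ times.

At each remaining index we may assume $z_{u_i}=z_i$, so these $u_i$ are distinct. Suppose there were $k+4n$ such indices. The last $4n$ pairs form a graph with at least $4n$ non-isolated vertices, which contains a forest with $2n$ edges. Its edges agree at the first $k$ points, contradicting (∗). Hence
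$$d_{\rm elu}(0)\le(16q^2+1)(q^2+k+4n).$$

**Regression.** For each guess $z^\circ$ of $z_u$, the function $f_u-\frac34\mathbf 1\{z=z^\circ\}$ is linear in $\psi_z$ when the guess is right. Run the Vovk–Azoury–Warmuth forecaster for each guess, add back the indicator term, and clip to $[-1,2]$. Aggregate the $2^n$ forecasters by exponential weights. Standard bounds give regret $O(q^2\log(qN)+n)$ (Cesa-Bianchi and Lugosi, 2006, Chapters 3 and 11). All guesses that have not appeared in the data behave identically, so this takes polynomial time.

**Hardness.** Let $M=\lfloor\sqrt{T/A}\rfloor$ and $K=M(A-1)\ge\sqrt{AT}/4$. Fix distinct points $z_0,\dots,z_K$. Split $z_1,\dots,z_K$ into $M$ groups of size $A-1$, and add the constant arm $1/2$ to each group. Present the groups cyclically, without noise. In instance $i$, let $u$ be a random commitment to $z_i$.

Let $p_i$ be the probability that the learner ever plays $z_i$ in instance $0$. Each such play costs at least $1/4$. If all $p_i\ge1/2$, the expected regret is at least $K/8$.

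Otherwise fix $i$ with $p_i<1/2$. Consider the circuit that, on input $u$, simulates the learner with rewards $g_u/(4q)$ on the nonconstant arms and reports whether it plays $z_i$. By indistinguishability, when $u$ commits to $z_i$, the simulated learner avoids $z_i$ with probability at least $1/3$. The simulation agrees with instance $i$ until $z_i$ is played. So the expected regret in instance $i$ is at least $\lfloor T/M\rfloor/12$.

Both bounds are at least $\sqrt{AT}/32$. Averaging gives a fixed $u$ with this regret. ∎

### C.2 Proof of Theorem 4.2

**Parameters.** Under (G) or (S), take
$$h=\lceil1/(8w^2)\rceil,\quad n_0=\lceil CB\rceil,\quad m=(n_0+1)h,\quad\kappa=2^{10},$$
and let $\nu_y$ be the law on $\{-1,2\}$ with mean $y$. Under (W), put $u=1/(88B)$, take
$$h=\lceil u/(2w)\rceil,\quad n_0=\lceil161B/u\rceil,\quad m=h+\lceil41B/w\rceil,\quad\kappa=2^{12}n_0/u^2,$$
and let $\nu_y$ be the point mass at $y$. In both cases $\kappa n_0$ has the claimed order, and $(n_0+1)m\le T$.

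**Offers.** An *offer* is a triple $(z,I,y)$, where $I=[l,l+w]$ and $y$ lies on a grid of spacing at most $w/\sqrt{\kappa n_0}$ in $[l,l+w/2]$. It presents $z$, with rewards from $\nu_y$, against the noiseless constant arm $l+5w/8$. It ends after $m$ rounds or once $z$ has been played $h$ times. If $z$ is played $h$ times, the learner *insists*.

Each list entry defines an offer. Project its label onto $I$, mirror the entry if the label is in the upper half, and round to the grid. Let $e_j=|f(z_j)-y_j|$ for the resulting offers. For a list of at most $n_0$ entries, (1) gives
$$\|e\|_2\le2w/\sqrt\kappa\le w/16.$$
So playing $z_j$ in offer $j$ truly costs at least $w/16$.

**The certifier.** Given $(z,I)$, consider each grid value $y$. Run fresh copies of the learner through the listed offers and then through $(z,I,y)$. Estimate within $0.05$ the probability that it insists on this last offer.

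If some estimate is at most $1/2$, delete the top quarter. Otherwise repeat with the mirrored query, and delete the bottom quarter if some estimate is at most $1/2$. Otherwise abstain. By Hoeffding's inequality, we may assume that all estimates are accurate.

**Comparison with genuine instances.** Take at most $n_0$ listed offers, followed by one more offer with $f(z)\in I$. We replace the simulated rewards by rewards whose means are given by $f$. We claim that if either outcome of the last offer, insisting or not, has simulated probability at least $0.45$, then its genuine probability is at least $1/5$.

The outcome depends on at most $h$ rewards from each earlier offer and $h-1$ from the last. Draw these in advance.

Under (G) or (S), use $\nu_{f(z)}$. We have $\mathrm{KL}(\nu_y\|\nu_{y'})\le(y-y')^2/2$. The total divergence is at most $(h-1)w^2/2+h\|e\|_2^2/2<0.07$. Pinsker's inequality bounds the change in probability by $0.19$.

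Under (W), consider an offer with error $\varepsilon=|f(z)-y|$. If $\varepsilon\le u$, move the reward from $y$ by $u$ in the direction of $f(z)$ with probability $\varepsilon/u$. If $\varepsilon>u$, use the constant reward $f(z)$. In both cases the mean is correct, the variance is at most $\varepsilon u$, and the reward differs from $y$ with probability at most $\varepsilon/u$. Here $\|e\|_1\le uw/32$. So all the relevant rewards are unchanged with probability at least
$$1-(h-1)w/u-h\|e\|_1/u\ge29/64.$$
This event is independent of the learner's coins, and $0.45\cdot29/64>1/5$. The claim follows.

**Regret budget.** We use genuine instances consisting of listed offers, possibly followed by one offer with $f(z)$ in the top quarter. Pad them to length $T$ with the constant arms $0$ and $1$. They have gap $w/16$.

Under (G) or (S), they have $\Lambda_\circ\le\frac94(n_0+1)h\le3(n_0+1)/w^2$. Their expected regret is thus at most
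$$\bar R=\big(\sqrt{3B(n_0+1)}+16B\big)/w.$$
Under (W), they have $\Lambda_\infty\le mu(w+\|e\|_1)\le1$, because $mw\le44B$. We then take $\bar R=B$. In each case the parameters ensure
$$n_0hw/80>\bar R,\qquad(m-h)w/40>\bar R.\tag{3}$$

**The list stays short.** Suppose it reaches $n_0$ entries while (1) holds. Each entry followed an abstention. So, after the preceding offers, the learner insists on that entry's offer with simulated probability at least $0.45$. In the genuine instance, each offer then costs at least $\frac15\cdot hw/16$ in expectation. This contradicts (3).

**Deletions are correct.** Suppose the top quarter is deleted but contains $f(z)$. For some $y$, the learner fails to insist with simulated probability at least $0.45$. With genuine probability at least $1/5$, it therefore passes over $z$ at least $m-h$ times, losing at least $w/8$ each time. This contradicts (3). The bottom quarter is symmetric. ∎

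## Appendix D: Omitted Proofs in Section 5

### D.1 Proof of Lemma 5.2

Let $\rho=1/(C\log^2\bar T)$. Rounds with $v>\rho^2$ go to a separate copy of the oracle and are handled by Lemma B.3. They contribute $O(L/\rho^2)$.

For the other rounds, set
$$\lambda=\rho/v,\qquad\gamma_j=2^j\lambda\sqrt{2v}\quad(0\le j\le j^\star),$$
where $j^\star=O(\log\bar T)$ is least with $\gamma_{j^\star}\ge2\lambda$. Then $1\le\gamma_j\le4\lambda$. For each arm and each $j$, Lemma 5.1(b) with $G=\gamma_j$ gives a price $c_j$. We output $c_0$.

Fix the played arm. Write $\Delta=f^\star(z)-c_0$ and $g=\lambda(r-c_0)$. Then
$$\mathbb Eg=\lambda\Delta,\qquad\mathbb Eg^2\le\gamma_0^2,\qquad|g|\le2\lambda.$$
Let $j(g)$ be least with $\gamma_{j(g)}\ge|g|$. Write $c_0-c_j=s_jd_j$, where $s_j=\pm1$ and $0\le d_j\le v$.

We place at most one order. Here $(j,s)$ means the order $s\gamma_j$ at price $c_j$. The choices are:

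- $(j(g),\operatorname{sign}g)$, with probability $0.1\,|g|/\gamma_{j(g)}$;
- for each $j\ge1$, $(j,s_j)$ with probability $0.4\cdot4^{-j}$, and $(0,-s_j)$ with probability $0.4\cdot2^{-j}$.

These probabilities sum to less than one. The orders in the second line have total mean zero. They compensate for the differences between the prices.

Let $Y=s\gamma_j(f^\star(z)-c_j)=s\gamma_j(\Delta+s_jd_j)$ for the order placed, and $Y=0$ if there is none. For $j\ge1$,
$$\mathbb E\big[|g|\mathbf 1\{j(g)=j\}\big]\le\mathbb Eg^2/\gamma_{j-1}\le2\gamma_02^{-j}.$$
Consequently
$$\mathbb EY\ge W/10,\qquad W:=\lambda\Delta^2+2\gamma_0\sum_{j\ge1}2^{-j}d_j.$$

The same inequality shows that an order of index $j$ has probability at most $4^{-j}$. Using $\gamma_0^2=2\lambda\rho$ and $\gamma_jd_j\le4\rho$, we get
$$\mathbb EY^2\le2\gamma_0^2\Big((j^\star+1)\Delta^2+\sum_jd_j^2\Big)\le4\rho(j^\star+1)W.$$

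Put $X=2Y-9\ell Y^2$. Since $|Y|\le4\rho$, the choice of $\rho$ gives $|X|\le3|Y|\le1$ and
$$\mathbb Ee^{-X}\le1-2\mathbb EY+9(\ell+1)\mathbb EY^2\le1-W/10\le1-\lambda\Delta^2/10.$$

Average over $a\sim p_t$ and apply Lemma B.1. Lemma 5.1(b) bounds $\sum_tX_t$ by the oracle's regret plus $2$. Hence $\sum_t\mathbb E_{p_t}\Delta_t^2/v_t=O(L/\rho)$ on these rounds. ∎

### D.2 Proof of Theorem 5.1

In step 2, the played arm has width $w_i>v_t$. So $i<J$, and $w_i$ bounds the arm's variance, as its denoiser requires. By a union bound, Lemma 5.3 applies. In particular, an optimal arm is always kept.

In step 2, the regret is at most $2w_i$. Indeed, the optimal arm's lower endpoint is at most the played arm's upper endpoint, and both intervals have length at most $w_i$. These rounds contribute at most
$$\sum_{i<J}2w_i\cdot D(1+2L'/w_i)=\tilde O(DL).$$

In step 3, $\theta_t$ is nondecreasing. By Lemmas B.2 and 5.2, the conditional expected regrets sum to at most
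$$\sum_t\frac{2Av_t}{\theta_t}+\frac{\theta_TL'}4=O\Big(\sqrt{AL'\textstyle\sum_tv_t}\Big)=O\big(\sqrt{AL'\Lambda}+\sqrt{L'}\big).$$
Lemma B.1 transfers this to the realized regret.

Each committee has polynomial size, and each quote takes expected polynomial time. ∎

## Appendix E: Omitted Proofs in Section 6

### E.1 Lower bound: proof of Theorem 6.1

**The instance.** Set $n_0=\lfloor D/256\rfloor$, $\kappa=256$, and
$$\beta=\frac{6\log Q}{n_0-1},\quad\ell_0=1+18\log(T(3Q+1)),\quad\theta=\frac1{36\ell_0},\quad b^2=\frac{\theta L}{64\beta T}.$$
The hypotheses give $\beta\le1/8$ and $b\le\sqrt\beta/12$.

Each point $z\in[T]$ is independently *large* with probability $\beta$, and *small* otherwise. Let $\Delta_z=\pm b$ at large points and $\Delta_z=\pm\sqrt\beta\,b$ at small points, with independent uniform signs. The class is the closure of $\{f\}$, where $f(z)=1/2+\Delta_z$.

Round $z$ presents arm $z$ against the noiseless constant arm $1/2$. The reward of $z$ is $1/2+\xi_z$, where $\xi_z\in\{-1,0,1\}$ and $\Pr(\xi_z=\pm1)=(p_z\pm\Delta_z)/2$. Here $p_z=1/2$ at large points and $p_z=\beta/2$ at small points.

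By Chernoff bounds, with probability at least $0.9$, we have $\Lambda_\infty\le\sum_zp_z\le2\beta T$, and at most $2\beta T$ of the $\xi_z$ are nonzero.

Give the learner all of $\xi$ in advance. Conditionally on $\xi$, the $\Delta_z$ remain independent, with the following laws.

- If $\xi_z=0$, the sign is uniform given the size. The probability of being large lies in $[\beta/2,1/2]$.
- If $\xi_z\ne0$, the probability of being large lies in $[1/2,2/3]$. The sign's mean has magnitude $2b$ for a large point and $2b/\sqrt\beta\le1/6$ for a small one.

**The certifier.** Identify arms with their mirrors. Apply the first applicable rule.

1. If an end quarter contains none of the arm's possible means, delete it.
2. If the arm is in the list, delete the end quarter farther from its label.
3. If the list has fewer than $n_0-1$ distinct points of $[T]$, abstain.
4. If (1) holds, *open* and make a correct deletion using $f$. Otherwise delete the top quarter.

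This satisfies Definition 2.2. Rule 4 is reached only at widths $w\le4b$. There, (1) forces every label to be within $b/4$ of the truth. Such a label identifies whether the point is small, large positive or large negative. So a list chosen from $\xi$ alone opens the certifier with conditional probability at most $(1-\beta/2)^{n_0-1}\le Q^{-3}$.

**The oracle.** On constant arms, predict the constant. At each $z$ separately, run exponential weights with rate $1/18$ over constant predictions. Put prior mass $1-1/T$ on $1/2$, and spread the rest over a grid of spacing $1/Q$ in $[-1,2]$. If the regret against $f$ ever exceeds $L-9$, *open* and predict $f$ thereafter. The regret is then always at most $L$.

Fix a history of length at most $Q$, chosen from $\xi$ alone. Suppose it contains $m\ge1$ labels at $z$, whose deviations from $1/2$ sum to $S$. Square loss on $[-1,2]$ is $1/18$-exp-concave. So the unopened forecaster's regret at $z$ is at most $X_z+36/T$, where
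$$X_z=2\Delta_zS-m\Delta_z^2-(S^2/m-\ell_0)_+.$$
We claim that
$$\mathbb E[e^{\theta X_z}\mid\xi]\le\exp\big(8b^2\mathbf 1\{\xi_z\ne0\}\big).\tag{4}$$

First suppose $S^2/m\ge9\ell_0$. Then $X_z\le\ell_0$ always, and $X_z\le-8\ell_0$ if $\Delta_zS\le0$. The latter event has probability at least $1/4$. So the expectation is at most $\frac34e^{1/36}+\frac14e^{-8/36}<1$.

Now suppose $S^2/m<9\ell_0$. Condition also on the size, and put $x=\sqrt{\theta m}\,|\Delta_z|$. Then $|2\theta\Delta_zS|\le x$. If the sign has mean $\mu$, the expectation is at most
$$e^{-x^2}(\cosh x+|\mu|\sinh x)\le e^{-x^2/2}(1+|\mu|x).$$
This proves (4) when $\xi_z=0$.

When $\xi_z\ne0$, put $y=\sqrt{\theta m}\,b$. For both sizes, $|\mu|x=2by$. Averaging over the size gives at most
$$(1+2by)\cdot\tfrac12\big(e^{-\beta y^2/2}+e^{-y^2/2}\big).$$
For $y\le1$, this is at most $(1+2by)(1-y^2/8)\le e^{8b^2}$. For $y>1$, it is at most $\frac12(1+e^{-1/2})+2b/\sqrt\beta<1$. This proves (4).

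Suppose at most $2\beta T$ of the $\xi_z$ are nonzero. By independence and Markov's inequality, the regret on this history exceeds $L-9$ with conditional probability at most
$$\exp\big(1+16b^2\beta T-\theta(L-9)\big)\le Q^{-4}.$$

**The regret.** Run the learner with versions of the two subroutines that never open. Its calls and actions then depend only on $\xi$ and its own coins. Take a union bound over its $Q$ calls and their prefixes. Except with probability $2/Q^2$, this run coincides with the real one.

In each of the at least $T/2$ rounds with $\xi_z=0$, this run picks the wrong arm independently with probability $1/2$. Each such mistake costs at least $\sqrt\beta\,b$. Altogether, with probability at least $1/2$, the real run has $\Lambda_\infty\le2\beta T$ and
$$R_T\ge\sqrt\beta\,bT/8=\sqrt{\theta LT}/64.$$
Averaging gives a fixed $f$ with $\Lambda_\infty\le2\beta T\le V$ and $\mathbb ER_T=\Omega(\sqrt{LT/\log Q})$. This is the claimed bound. ∎

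### E.2 Upper bound

**Proof of Lemma 6.1.** Work in phases, each with a fresh copy of the oracle. Start with $\lambda=1/(4w)$.

While $\lambda\ge1$, quote a price by Lemma 5.1(a) with $G=2\lambda$, and place the order $g=\lambda(r-c)$. Let $S$ be the phase's sum of $(r-c)^2$. When $\lambda^2w^2S>L$, end the phase and halve $\lambda$. Once $\lambda<1$, use Lemma B.3 for all remaining rounds. Thus $\lambda\ge1/4$ always.

Consider a phase with $\lambda\ge1$. Put $\Delta=f^\star(z)-c$ and $x=g\Delta$. Then $|x|\le1/2$ and $\mathbb Ex=\lambda\Delta^2$. Since $e^{-x-x^2}\le1-x$, Lemma B.1 gives
$$\textstyle\lambda\sum\Delta^2\le\sum x+\lambda^2w^2S+O(L).$$
Lemma 5.1(a) gives
$$\textstyle2\sum x\le\sum\Delta^2+\lambda^2w^2S+O(L).$$
Throughout the phase, $\lambda^2w^2S\le L+1/4$. Hence $\sum\Delta^2\le C_0L/\lambda$ for an absolute constant $C_0$. The same bound holds in a final phase with $\lambda<1$. Summing the geometric series, we may publish $\mathcal E=2C_0L/\lambda$, which is $O(L)$.

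In the first phase, $\mathcal E=O(wL)$. In a later phase with parameter $\lambda$, the preceding phase ended with
$$\frac{L}{4\lambda^2w^2}<S\le2\sum\Delta^2+2\sum(r-f^\star(z))^2=O(L+V),$$
where the last step uses Lemma B.1. Therefore $L/\lambda=O(w\sqrt{LV}+wL)$. ∎

**Proof of Theorem 6.2.** By a union bound, Lemma 5.3 applies. The intervals are correct, so each round's regret is at most the length of the played arm's interval. Rounds at level $J$ contribute at most $1$ in total.

Let $V_i$ be the total variance of the rewards seen at level $i<J$. That level contributes at most
$$D(w_i+2\mathcal E_i/w_i)=O\Big(D\min\big\{\sqrt{LV_i}+L,\ L/w_i\big\}\Big).$$
Since $\sum_iV_i\le\Lambda_\circ$, Cauchy–Schwarz gives $R_T=O(D\sqrt{JL\Lambda_\circ}+DJL)$.

If the instance has gap $\Gamma$, only levels with $w_i\ge\Gamma$ incur regret. Summing $DL/w_i$ over these levels gives $O(DL/\Gamma)$. The running time is bounded as in Theorem 5.1. ∎
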